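# A Short Proof of the Dichotomy for Resilient Committee Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a winning committee and an update to the voters' approval ballots, we ask whether some committee close to the old one wins the updated election. Zech, Boehmer, Elkind and Teh classified this problem for Thiele rules with non-increasing weights. It is tractable for Approval Voting, coNP-hard for every other such rule, and NP-hard for the greedy variant of every other such rule. We give a short, self-contained proof of this dichotomy. The proof retains the parameterized lower bounds, the full range of distance bounds, and the restriction that only one approval changes. After a common translation from multigraphs to elections, each half is a direct reduction from Independent Set.

## 1 Introduction

A housing cooperative elects its board every year by approval voting. Its statutes prescribe a voting rule but say nothing about ties. New board members need time to learn the job, so the cooperative would like to choose, among this year's winning boards, one that retains as many incumbents as possible.

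Zech et al. [8] formalized this task as *Resilient Committee Elections* (RCE). Their main result singles out Approval Voting (AV): the problem is hard for every other Thiele rule and every other greedy Thiele rule, even when the two elections differ in one approval.

**Our Contributions.** We reprove both halves of this dichotomy. Theorem 4.3 contains Theorems 3.2 and 3.3 of [8], and Theorem 5.3 contains their Theorems 4.2 and 4.4 and Corollary 4.3. The only outside fact we use is the hardness of Independent Set.

The two reductions share one idea. Before the update, all competing candidates have equally many approvals, and a set $P$ of candidates with disjoint supporters can be elected. The update gives one more approval to a candidate $z$ who shares supporters with every member of $P$. Whether $P$ survives then depends on the input graph.

For Thiele rules the original argument is already short, and our gain is modest: we merely place a star and some isolated vertices beside the input graph. The main saving is for greedy rules. There, [8] passes through an auxiliary Candidate Inclusion problem. It uses constructions with seven and thirteen voter groups and a lemma on consecutive differences of the weights. A third construction, with nine voter groups, gives W[1]-hardness. We replace all of this by one multigraph with three kinds of edges, whose analysis does not involve the weights at all.

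**Related Work.** Encoding a graph by one voter per edge, with padding to equalize approval counts, goes back to Aziz et al. [1]. Janeczko and Faliszewski [5] and Zech et al. [8] add unanimously approved candidates to handle all rules other than AV. Yang [7, Lemma 2] states the resulting correspondence for optimal and greedy rules together, in order to study when greedy selection is optimal. Our Lemma 3.1 is a two-election, multigraph version of that correspondence. Faliszewski, Gawron and Kusek [3] show that one approval added to a balanced election can replace an entire committee, and our candidate $z$ adapts their device.

The greedy reduction borrows two further ideas. A clique serves as a round counter in [5] and [8]. The W[1]-hardness proof of [8] has a fallback candidate who beats every vertex that would violate independence, and our fillers play this role. Our contribution is the multigraph of Section 5, in which the single candidate $z$ both distinguishes the two elections and sets the counter's threshold. For background on approval-based rules, see [6].

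## 2 Preliminaries

We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

**Elections.** An election $E=(C,V)$ has a candidate set $C$ and a list $V=(v_1,\dots,v_n)$ of non-empty ballots $v_i\subseteq C$.

**Rules.** Fix a non-increasing function $\lambda:\mathbb N^+\to\mathbb Q\cap[0,1]$ with $\lambda(1)=1$. The score of $T\subseteq C$ is
$$\mathrm{score}^E(T)=\sum_{i=1}^n\ \sum_{j=1}^{|T\cap v_i|}\lambda(j).$$
The *Thiele rule* $\mathcal R_\lambda$ returns all size-$k$ sets of maximum score. The *marginal contribution* of $c\notin T$ is $\mathrm{score}^E(T\cup\{c\})-\mathrm{score}^E(T)$. The rule Greedy-$\mathcal R_\lambda$ starts from the empty set and, $k$ times, adds a candidate of maximum marginal contribution. A committee wins if some way of breaking ties produces it.

For $\lambda\equiv1$, both rules are AV. Otherwise, let $s$ be the least positive integer with $\lambda(s+1)<1$, and put $\delta=1-\lambda(s+1)>0$. For example, $s=1$ for Proportional Approval Voting and for Chamberlin–Courant.

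**Distances.** For size-$k$ committees, $\mathrm{dist}(S,S')=|S\setminus S'|$. For elections, $\mathrm{Dist}(E,E')$ is the least number of single approvals that must be added or removed to turn $E$ into $E'$.

**Decision Problem.** Each rule $\mathcal R$ gives the following problem.

> **$\mathcal R$-RCE.** We are given elections $E,E'$ on the same candidates, a size-$k$ committee $S$ that wins in $E$, and an integer $\ell\ge0$. Does some size-$k$ committee $S'$ with $\mathrm{dist}(S,S')\le\ell$ win in $E'$?

We say that hardness holds *throughout the range* $0\le\ell\le k-s$ if it holds on instances with $\ell=L(k)$, for every polynomial-time computable $L$ with $0\le L(k)\le k-s$ for all large $k$. This includes every fixed $\ell\ge0$ and every fixed $k-\ell\ge s$.

We reduce from Independent Set. An instance consists of a simple graph $G$ on a set $W$ of $\nu$ vertices and an integer $\kappa$ with $1\le\kappa\le\nu$. Deciding whether $G$ has an independent set of size $\kappa$ is NP-hard [4] and W[1]-hard with respect to $\kappa$ [2].

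## 3 From Multigraphs to Elections

Let $H$ be a loopless multigraph on a vertex set $U$. Edges are always counted with multiplicity, and $e_H(X)$ is the number of edges inside $X\subseteq U$.

When vertices are picked one at a time, the *load* of an unpicked vertex is the number of edges joining it to picked vertices. A *run* is a sequence of picks, each of which has minimum load when it is made. Any vertex can start a run, and every prefix of a run is a run.

**Lemma 3.1.** *Fix $\lambda\not\equiv1$. Let $zy$ be an edge of $H$, and let $H^-$ be $H$ with one copy of this edge deleted. Let $F$ be a set of $s-1$ new candidates. In polynomial time one can construct elections $E,E'$ on $F\cup U$, with $\mathrm{Dist}(E,E')=1$ and ballots of size at most $s+1$, such that the following holds. For $1\le h\le|U|$, the winning committees of size $k=h+s-1$ are exactly the sets $F\cup X$, where $X\subseteq U$ has size $h$ and satisfies the condition in the table.*

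| | in $E$ | in $E'$ |
|---|---|---|
| $\mathcal R_\lambda$ | $X$ minimizes $e_{H^-}(X)$ | $X$ maximizes $[z\in X]-\delta\,e_H(X)$ |
| Greedy-$\mathcal R_\lambda$ | $X$ is picked by a run in $H^-$ | $X$ is picked by a run in $H$ starting at $z$ |

*Proof.* Let $A$ be the maximum degree of $H$ plus one. The election $E'$ has one ballot $F\cup\{a,b\}$ for each edge $ab$, and $A-\deg_H(a)+[a=z]\ge1$ ballots $F\cup\{a\}$ for each $a\in U$. To obtain $E$, remove $z$ from one ballot $F\cup\{z,y\}$. Every member of $U$ has $A$ approvals in both elections, except that $z$ has $A+1$ in $E'$.

In either election, if $f\in F$ and $c\in U$ both lie outside a set $T$, then $f$ has a strictly larger marginal contribution to $T$ than $c$. Indeed, every supporter of $c$ also approves $f$. Moreover, a ballot $F\cup\{a\}$ with $a\ne c$ contains at most $s-1$ members of $T$, so it contributes $1$ for $f$ and $0$ for $c$. Hence the greedy rule picks $F$ first. Likewise, every optimal committee contains $F$, since otherwise we could exchange one of its members from $U$ for a missing $f$.

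A voter who approves $j\in\{0,1,2\}$ members of $X\subseteq U$ gives $F\cup X$ the score $s-1+j-\delta[j=2]$. Summing over the $n$ voters yields
$$\begin{aligned}
\mathrm{score}^{E}(F\cup X)&=n(s-1)+A|X|-\delta\,e_{H^-}(X),\\
\mathrm{score}^{E'}(F\cup X)&=n(s-1)+A|X|+[z\in X]-\delta\,e_H(X).
\end{aligned}$$
This proves the first row. It also shows that, once $F$ is picked, each vertex has marginal contribution $A-\delta\cdot\text{load}$, with an extra $1$ for $z$ in $E'$. All loads start at zero, so in $E'$ the first vertex picked is $z$. The second row follows. ∎

## 4 The Dichotomy for Thiele Rules

### 4.1 An Algorithm for Approval Voting

We recall the algorithm of [8] for completeness.

**Proposition 4.1.** *AV-RCE can be solved in polynomial time.*

*Proof.* Let $\theta$ be the $k$-th highest approval count in $E'$. The winning committees consist of all candidates with more than $\theta$ approvals, filled up arbitrarily with candidates who have exactly $\theta$. Preferring members of $S$ when filling up minimizes the distance to $S$. ∎

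### 4.2 Hardness for All Other Thiele Rules

**Proposition 4.2.** *Fix $\lambda\not\equiv1$. Given $(G,\kappa)$ and integers $h>\kappa$ and $0\le\ell<h$, one can construct, in time polynomial in $\nu+h$, an instance of $\mathcal R_\lambda$-RCE with $k=h+s-1$ and distance bound $\ell$. It is a no-instance if and only if $G$ has an independent set of size $\kappa$.*

*Proof.* Take the disjoint union of $G$, a star with center $z$ and a set $P$ of $h$ leaves, and $h-\kappa-1$ isolated vertices. Obtain $H$ by giving every edge multiplicity $\lceil1/\delta\rceil$, and apply Lemma 3.1 with any $y\in P$. As $P$ spans no edge, $S=F\cup P$ wins in $E$.

In $E'$, the objective $[z\in X]-\delta\,e_H(X)$ equals $1$ if $X$ is independent and contains $z$. It is at most $0$ otherwise, and it equals $0$ for $X=P$. An independent set containing $z$ avoids $P$. So one of size $h$ exists exactly when $G$ has an independent set of size $\kappa$. If it exists, every winner in $E'$ avoids $P$ and is at distance $h>\ell$ from $S$. If not, $S$ itself wins in $E'$. ∎

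**Theorem 4.3.** *If $\lambda\equiv1$, then $\mathcal R_\lambda$-RCE is in P. Otherwise, throughout the range $0\le\ell\le k-s$, it is coNP-hard and coW[1]-hard with respect to $k$. Hardness holds even if $\mathrm{Dist}(E,E')=1$ and all ballots have size at most $s+1$.*

*Proof.* The first claim is Proposition 4.1. For the rest, apply Proposition 4.2 with $h=\max\{\kappa+1,h_0\}$ and $\ell=L(k)$, where the constant $h_0$ is large enough to ensure $0\le L(k)\le k-s=h-1$. Then $k$ depends only on $\kappa$. The restrictions on the elections come from Lemma 3.1. ∎

## 5 The Dichotomy for Greedy Thiele Rules

Given $(G,\kappa)$ and $h\ge1$, we build a multigraph $H$. Its vertices are the vertex set $W$ of $G$, a vertex $z$, a non-empty set $P$ whose size is chosen later, and a set $Q$ of $h$ *fillers*. Its edges are:

1. a clique on $W\cup Q$, in which the edges of $G$ are doubled;
2. $\kappa$ parallel edges between $z$ and each member of $P$;
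3. $\nu$ parallel edges between each member of $P$ and each filler.

Fix $y\in P$, and obtain $H^-$ by deleting one copy of $zy$.

Informally, starting at $z$ delays $P$ until $\kappa$ vertices of $G$ have been picked, and competition from the fillers forces these vertices to be independent.

**Lemma 5.1.**

1. *Some run in $H^-$ picks $P$ and then $W\cup\{z\}$.*
2. *If $I$ is an independent set of size $\kappa$ in $G$, then some run in $H$ picks $z$, then $I$, then $P$, and then $W\setminus I$.*
3. *If a run of length $h$ in $H$ starts at $z$ and picks a member of $P$, then $G$ has an independent set of size $\kappa$.*

*Proof.* Suppose the set $X$ picked so far has $w$, $p$ and $q$ members in $W$, $P$ and $Q$, respectively. For $u\in W$, let $d(u)$ be the number of $G$-neighbors of $u$ in $X$. The loads in $H$ are as follows.

| vertex | $u\in W$ | filler | member of $P$ | $z$ |
|---|---|---|---|---|
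| load | $w+q+d(u)$ | $w+q+\nu p$ | $\kappa[z\in X]+\nu q$ | $\kappa p$ |

The loads in $H^-$ are the same, except that those of $z$ and $y$ may be lower by one.

Once $p\ge1$, no vertex of $W\cup\{z\}$ has a larger load than a filler, because $d(u)\le\nu$ and $\kappa\le\nu$. Thus, in both multigraphs:

$(*)$ A run that has picked all of $P$ can continue with the rest of $W\cup\{z\}$, in some order.

*Part 1.* Members of $P$ have load $0$ as long as nothing else is picked. Pick all of them and apply $(*)$.

*Part 2.* After $z$ and $i<\kappa$ members of $I$, the next member of $I$ has load $i$. This is minimum, since loads in $W\cup Q$ are at least $i$ and loads in $P$ equal $\kappa$. After all of $I$, loads in $W\cup Q$ are at least $\kappa$, whereas loads in $P$ stay at $\kappa$ while $P$ is being picked. Pick all of $P$ and apply $(*)$.

*Part 3.* Consider the steps after $z$, up to and including the first pick from $P$. At each of them a filler is available, since $|Q|=h$, and its load is $w+q$. So each $u\in W$ picked in these steps has $d(u)=0$, and these vertices form an independent set. When the first member of $P$ is picked, comparing it with a filler gives $\kappa+\nu q\le w+q$. Hence $w\ge\kappa$. ∎

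It remains to choose $|P|$ to match the distance bound.

**Proposition 5.2.** *Fix $\lambda\not\equiv1$. Let $(G,\kappa)$ and integers $0\le\ell<h$ be given, with $\ell>\kappa$ or $h\ge2\nu+2$. One can construct, in time polynomial in $\nu+h$, an instance of Greedy-$\mathcal R_\lambda$-RCE with $k=h+s-1$ and distance bound $\ell$. It is a yes-instance if and only if $G$ has an independent set of size $\kappa$.*

*Proof.* Apply Lemma 3.1 to $H$, with the following choices.

- If $\ell>\kappa$, let $|P|=h$ and $S=F\cup P$.
- If $\ell\le\kappa$, let $|P|=h-\nu-1\ge\nu+1$ and $S=F\cup P\cup W\cup\{z\}$.

In both cases $P\subseteq S$ and $|P|>\ell$. Moreover, $S\setminus F$ consists of the first $h$ picks of the run in Lemma 5.1(1), so $S$ wins in $E$.

Suppose $G$ has an independent set of size $\kappa$. Then $F$ and the first $h$ picks of the run in Lemma 5.1(2) form a winner in $E'$. Its distance from $S$ is $\kappa+1\le\ell$ in the first case and $0$ in the second.

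Otherwise, by Lemma 5.1(3), every winner in $E'$ avoids $P$, so its distance from $S$ is at least $|P|>\ell$. ∎

**Theorem 5.3.** *If $\lambda\equiv1$, then Greedy-$\mathcal R_\lambda$-RCE is in P. Otherwise, it is NP-hard throughout the range $0\le\ell\le k-s$, and W[1]-hard with respect to $k$ for every fixed value of $k-\ell\ge s$. Both lower bounds hold even if $\mathrm{Dist}(E,E')=1$ and all ballots have size at most $s+1$.*

*Proof.* The first claim is again Proposition 4.1. For NP-hardness, apply Proposition 5.2 with $h=\max\{2\nu+2,h_0\}$ and $\ell=L(k)$, where $h_0$ is as in the proof of Theorem 4.3.

For W[1]-hardness with $k-\ell=r\ge s$, apply it with $\ell=\kappa+1$ and $h=\ell+r-s+1$. Then $\kappa<\ell<h$, and $k=\kappa+1+r$ depends only on $\kappa$. The restrictions on the elections come from Lemma 3.1. ∎

## 6 Conclusion

Both halves of the dichotomy of Zech et al. follow from giving one extra approval to one vertex of a multigraph. The greedy statement also comes out slightly stronger than in [8]. NP-hardness needs only ballots of size at most $s+1$, and W[1]-hardness extends to rules with $s>1$ for every fixed $k-\ell\ge s$. The ballot size cannot be lowered unless P = NP, since on ballots of size at most $s$ both rules coincide with AV.
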